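# Learning Relative Ranks Without Learning the Rewards in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group meritocratic fair policy hires the candidate whose reward ranks highest within their own group. This rank depends on the other members of the group, including those whom a fair policy would never hire. We ask how much must be learned about these people. Predicting their rewards to accuracy $\epsilon$ takes order $d/\epsilon^2$ hires, where $d$ is the dimension of the contexts. We show that $\tilde O(\sqrt d/\epsilon^2)$ hires and $\tilde O(d/\epsilon^2)$ observed contexts determine the entire distribution function of the rewards to uniform accuracy $\epsilon$. This holds for every unknown context distribution with sub-exponential marginals and bounded reward density. For a fixed number of arbitrarily dependent groups, we then prove that the minimax fair regret is $\tilde\Theta(\sqrt{dT}+d^{1/6}T^{2/3})$ for all $2\le d\le T$. For categorical contexts, which can violate the tail condition, it is $\tilde\Theta(\sqrt{dT}+\min\{d^{1/3}T^{2/3},T^{3/4}\})$. In both classes, up to logarithms, the rate $\sqrt{dT}$ is attainable exactly when $T\le d^2$.

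## 1 Introduction

An employer fills one position per round from a pool with one applicant per sensitive group, and discovers how well someone performs only by hiring them. Grazzi et al. [1] model this as a linear contextual bandit. They call a policy *group meritocratic fair* (GMF) if it hires the candidate of highest *relative rank*, the value of the group's reward distribution function (CDF) at the candidate's reward. Their Fair-Greedy policy estimates the reward model, scores past applicants with it, and reads ranks off the empirical CDF of the scores. Their analysis assumes independent groups, and they leave the dependent case open.

A relative rank is a statement about other people. Suppose that applicants with a certain background appear only in a season when another group sends outstanding candidates. A fair employer never hires them, yet their rewards affect the rank of everyone else in their group. Every observation of these rewards costs an unfair hire. This suggests a question:

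*How much must a fair employer learn about the applicants it would never hire?*

Scoring them to accuracy $\epsilon$ takes about $d/\epsilon^2$ hires. Balancing this against a loss of $\epsilon$ per round suggests fair regret $d^{1/3}T^{2/3}$. However, the employer needs only the distribution of their rewards. We show that this can be learned from far fewer hires, even when the context distribution is unknown and far from Gaussian.

**Contributions and Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 introduces a rank estimator and a policy built on it. In Section 5 we prove that the estimator has uniform error $\tilde O(d^{1/4}/\sqrt n+\sqrt{d/N})$ after $n$ hires and $2N$ observed contexts. We deduce fair regret $\tilde O(\sqrt{dT}+d^{1/6}T^{2/3})$, with no independence or minimum eigenvalue assumption. Section 6 gives a matching lower bound. Section 7 finds the minimax rate for categorical contexts, which shows that the tail condition cannot be dropped. The results are statistical, and we do not claim that the main estimator runs in polynomial time.

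**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Positive constants $c,C$ may change between lines and depend only on the parameters $K,M,R,S,\kappa$ below. The symbols $\tilde O$ and $\tilde\Theta$ also hide logarithms.

## 2 Related Works

Selection by within-group rank was studied by Kearns, Roth and Wu [2], and in wireless scheduling by Patil and de Veciana [3]. Both assume that all scores are visible. For bandit feedback and independent groups, [1] states a bound of order $\sqrt{dT}$, multiplied by a factor depending on the smallest nonzero eigenvalue of the contexts' second moment matrix. Other work on fair contextual bandits compares the rewards themselves [4, 5] or imposes a Lipschitz constraint [6]. We know of no published fair regret bound for dependent groups. The exponent $2/3$ is familiar from partial monitoring, where information can be bought only with bad actions [7]. Our subject is the dependence on $d$.

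Some functionals of a linear model are known to need only about $\sqrt d$ samples. This holds for detecting a signal [8], for estimating the explained variance [9], and for estimating the optimal policy value under Gaussian contexts [10]. The closest result is that of Lee et al. [11], who estimate the optimal value for non-Gaussian light-tailed contexts by polynomial approximation. Their sample size is of order $\sqrt d$ but exponential in $1/\epsilon$. For a single linear predictor, we recover the entire CDF with dependence $\epsilon^{-2}$, and the context distribution is learned from nearly linearly many unlabelled points.

Several of our ingredients are borrowed: deconvolution kernels [12], whose Fourier debiasing has also been applied to functionals of a Gaussian mean [13]; the Poisson estimator of an exponential [14]; minimum distance projection onto a light-tailed class [15]; and inverse gap weighting [16, 17]. The new step is Lemma 5.2, which shows that the first three together give small variance. Section 7 uses multilevel Monte Carlo for distribution functions [18]. Sampling designs for a distribution of arm means are studied in [19, 20], and we do not claim the multilevel method as new.

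## 3 Group Meritocratic Fairness with Dependent Groups

At round $t$ the agent sees a pool $(X_{t,1},\dots,X_{t,K})$ of vectors in $\mathbb R^d$, where $K\ge2$. It hires from group $a_t$ and observes $r_t=\langle\mu^*,X_{t,a_t}\rangle+\eta_t$. The pools are i.i.d. copies of $(X_1,\dots,X_K)$. Put $Z_{t,a}=\langle\mu^*,X_{t,a}\rangle$, and let $F_a$ be its CDF.

**Definition 3.1** (Fair pseudo-regret [1])**.**
$$R_F(T)=\sum_{t=1}^T\Big(\max_{a\in[K]}F_a(Z_{t,a})-F_{a_t}(Z_{t,a_t})\Big).$$

We study $\mathbb E R_F(T)$ for $2\le d\le T$.

**Assumption 1.** For known constants $M,R,S,\kappa\ge1$ and every group $a$:

1. The $\eta_t$ are i.i.d., independent of the pools, with mean zero and variance at most $R^2$.
2. $\|\mu^*\|\le S$ and $\mathbb E X_aX_a^\top\preceq I$.
3. $F_a$ is $M$-Lipschitz.
4. $\mathbb E\exp(|\langle v,X_a\rangle|/\kappa)\le2$ whenever $\mathbb E\langle v,X_a\rangle^2\le1$.

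The laws of the pool and the noise are unknown, and the contexts within a pool may be arbitrarily dependent. The constant $M$ also appears in [1]. Condition 4 holds with a universal $\kappa$ for all log-concave laws, including the uniform laws on cubes simulated in [1]. It also holds for many discrete and multimodal laws, and it does not make the reward density smooth.

## 4 The Fair-Probe Policy

We first estimate the CDF $F$ of one group, dropping the index $a$. Given integers $n\ge1$ and $N\ge d$, set
$$\ell=\log(4N^3),\qquad D=2\kappa\ell\sqrt d,\qquad \alpha=96\kappa^4S^2+2R^2,$$
$$J=4\lceil\ell\rceil+1,\qquad b=\lfloor n/J\rfloor,\qquad m=b/16,\qquad h^2=\frac{2\kappa\alpha D(\ell+2)}{m}.$$
If $n<J$, the estimator returns zero. Otherwise $h\le C\ell^{3/2}d^{1/4}/\sqrt n$.

Let $\mathcal Q$ be the set of laws $Q$ on $\{\|w\|\le D\}$ such that
$$\mathbb E_{w\sim Q}\exp\big(|\langle v,w\rangle|/(2\kappa)\big)\le2\quad\text{for all }\|v\|\le1.\tag{1}$$
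Let $\rho(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over half-spaces $H$. Since $\mathcal Q$ is weakly compact and $\rho$ is lower semicontinuous, the minimizer in step 2 below exists and can be chosen measurably. Fix a smooth, real, even function $\chi$ supported on $[-1,1]$, with $\chi(0)=1$.

**Algorithm 1 (Rank estimator).** The input is $2N$ contexts and $n$ further context–reward pairs.

1. Compute the empirical second moment matrix $\hat\Sigma$ of the first $N$ contexts. Replace every other context $X$ by $W=(\hat\Sigma^+)^{1/2}X$, where $\hat\Sigma^+$ is the pseudo-inverse.
2. Let $Q\in\mathcal Q$ minimize $\rho(Q,P_N)$, where $P_N$ is the empirical law of the next $N$ transformed contexts.
3. Form $J$ disjoint blocks of $b$ pairs $(W_j,r_j)$. For each block, draw an independent $\nu\sim\mathrm{Poisson}(m)$ and set
$$\hat\varphi(\omega)=\mathbb E_{w\sim Q}\prod_{j\le\min(\nu,b)}\Big(1+\frac{i\omega\,r_j\langle W_j,w\rangle}{m}\Big),$$
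$$\hat G(z)=\frac12+\frac1{2\pi}\int\chi(h\omega)\,\frac{1-e^{-i\omega z}\hat\varphi(\omega)}{i\omega}\,d\omega.$$
4. Let $z_0,\dots,z_N$ be equally spaced from $-\kappa S\ell$ to $\kappa S\ell$, and let $g_j$ be the median of $\hat G(z_j)$ over the blocks. On this interval return $\hat F(z)=\min_j(g_j+M|z-z_j|)$, clipped to $[0,1]$. Extend $\hat F$ continuously by constants outside it.

The function $\hat G$ is real because $\hat\varphi(-\omega)=\overline{\hat\varphi(\omega)}$.

A *calibration of size $N$* occupies $3N$ rounds. It records the group's contexts during the first $2N$. In the last $N$ it may force hires from that group, which we call *probes*. It then returns an $M$-Lipschitz function $\hat F:\mathbb R\to[0,1]$. Until Section 7, we probe in the first $n=\lceil d^{1/6}N^{2/3}\rceil\le N$ of those last rounds and apply Algorithm 1.

**Algorithm 2 (Fair-Probe).** Set $\gamma=\sqrt{KT/(d\log(1+KT))}$, and initially $\hat F_a=0$ for all $a$. In epoch $e=0,1,\dots$, run a calibration of size $N_e=2^ed$ for each group in turn, and update all $\hat F_a$ when the epoch ends. In each round that is not a probe:

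1. Compute the ridge estimate $\mu_{t-1}$ from all past hires, with regularization $1$.
2. Set $\hat u_a=\hat F_a(\langle\mu_{t-1},X_{t,a}\rangle)$ and choose $\hat a\in\arg\max_a\hat u_a$.
3. Hire each $a\ne\hat a$ with probability $p_a=1/(K+\gamma(\hat u_{\hat a}-\hat u_a))$, and $\hat a$ with the remaining probability $p_{\hat a}$.

**Remark 4.1** (Role and cost of $Q$)**.** For a fixed $w$, the product in step 3 of Algorithm 1 can have variance exponential in $\sqrt d$, up to logarithms. It is useless for scoring an individual. The products for two independent draws of $w$, however, typically have bounded covariance. Averaging over $P_N$ would leave weight $1/N$ on identical draws, which is too much. The projection onto $\mathcal Q$ removes this problem. Computing and integrating over $Q$ is also what makes the estimator expensive.

## 5 Regret Analysis

Throughout this section Assumption 1 holds. Condition on the first $N$ contexts, let $(W,r)$ be a fresh transformed context with its noisy reward, and define
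$$\beta=\mathbb E[rW],\qquad A=\mathbb E[r^2WW^\top],\qquad F_Q(z)=Q(\langle\beta,w\rangle\le z),\qquad \delta=\sup_z|F_Q(z)-F(z)|.$$
We begin by showing that $Q$ can stand in for the context distribution (proof in Appendix B).

**Lemma 5.1.** Suppose $\ell^3d/N\le c$ for a sufficiently small $c$. With probability at least $1-1/N$ over the first $N$ contexts, $\|A\|\le\alpha$ and the conditional expectation of $\delta$ is at most $C\ell^{5/2}\sqrt{d/N}$.

The next lemma is the core of the analysis.

**Lemma 5.2** (Error of one block)**.** Condition on all $2N$ contexts and suppose $\|A\|\le\alpha$. Let $\hat G$ be computed from $\nu$ i.i.d. pairs, without the cap at $b$. Then for every $z$,
$$\mathbb E\big(\hat G(z)-F(z)\big)^2\le C(h+\delta+1/N)^2.$$

*Proof.* For i.i.d. integrable complex variables $U_j$ independent of $\nu$, we have $\mathbb E\prod_{j\le\nu}(1+U_j)=\exp(m\,\mathbb EU_1)$. Let $w,w'$ be independent draws from $Q$, and put $y=\langle\beta,w\rangle$ and $y'=\langle\beta,w'\rangle$. The identity gives
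$$\mathbb E\hat\varphi(\omega)=\mathbb Ee^{i\omega y},\qquad \mathbb E[\hat\varphi(\omega)\hat\varphi(\omega')]=\mathbb E\exp\Big(i\omega y+i\omega'y'-\frac{\omega\omega'}m\,w^\top Aw'\Big).\tag{2}$$
For $|\omega|\le1/h$ we have
$$|\hat\varphi(\omega)-1|\le h|\omega|\prod_{j\le\nu}\Big(1+\frac{D|r_j|\|W_j\|}{mh}\Big).$$
The product is square integrable, which justifies the exchanges of integrals below.

*Bias.* Let $\psi(s)=\frac1{2\pi}\int\chi(u)\cos(us)\,du$. This is an even Schwartz function with integral one, and
$$\frac12+\frac1{2\pi}\int\chi(h\omega)\frac{\sin(\omega x)}{\omega}\,d\omega=\int_{-\infty}^{x/h}\psi(s)\,ds.$$
By (2), $\mathbb E\hat G(z)=\int\psi(s)F_Q(z-hs)\,ds$. Since $|F_Q(z-hs)-F(z)|\le\delta+Mh|s|$, the bias is at most $C(h+\delta)$.

*Variance.* Put $s=(y-z)/h$, $s'=(y'-z)/h$ and $\tau=w^\top Aw'/(mh^2)$. Using (2) and substituting $u=h\omega$, $u'=h\omega'$,
$$\operatorname{Var}\hat G(z)=\frac1{4\pi^2}\,\mathbb E\iint e^{ius+iu's'}g_\tau(u,u')\,du\,du',$$
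where
$$g_\tau(u,u')=\chi(u)\chi(u')\,\frac{1-e^{-uu'\tau}}{uu'}=\chi(u)\chi(u')\int_0^\tau e^{-uu'x}\,dx.$$
The function $g_\tau$ is smooth and supported on $[-1,1]^2$. Its derivatives of order at most two in each variable are bounded by $C(1+|\tau|)^5e^{|\tau|}\le Ce^{2|\tau|}$. Integrating by parts with $(1-\partial_u^2)(1-\partial_{u'}^2)$ yields
$$\operatorname{Var}\hat G(z)\le C\,\mathbb E\,\frac{e^{2|\tau|}}{(1+s^2)(1+s'^2)}.$$

Since $\|Aw'\|\le\alpha D$, condition (1) and the choice of $h$ give $\mathbb Ee^{(\ell+2)|\tau|}\le2$. Considering $|\tau|\le1$ and $|\tau|>1$ separately shows that $e^{2|\tau|}\le e^2+e^{-\ell}e^{(\ell+2)|\tau|}$. As $s$ and $s'$ are independent,
$$\operatorname{Var}\hat G(z)\le C\Big(\mathbb E\frac1{1+s^2}\Big)^2+Ce^{-\ell}.$$
As a function of $y$, $1/(1+s^2)$ has integral $\pi h$ and total variation $2$. Its mean under $F_Q$ is therefore at most $\pi Mh+2\delta$. Finally, $e^{-\ell}\le N^{-2}$. ∎

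Taking medians turns this pointwise bound into a uniform one.

**Theorem 5.3** (Ranks from $\sqrt d$ hires)**.** For all $n\ge1$ and $N\ge d$, Algorithm 1 satisfies
$$\mathbb E\sup_z|\hat F(z)-F(z)|\le C\Big(\frac{d^{1/4}}{\sqrt n}\log^{3/2}N+\sqrt{\frac dN}\,\log^{5/2}N\Big).$$

*Proof.* The error is at most one, so we may assume $n\ge J$ and $\ell^3d/N\le c$. Condition on the $2N$ contexts, on the event of Lemma 5.1. Let $\epsilon$ be four times the square root of the bound in Lemma 5.2.

By Markov's inequality, $\nu>b$ has probability at most $1/16$. The uncapped estimate at $z_j$ also errs by more than $\epsilon$ with probability at most $1/16$. The blocks are independent, so Hoeffding's inequality gives
$$\mathbb P(|g_j-F(z_j)|>\epsilon)\le e^{-2J(3/8)^2}\le e^{-\ell}.$$
Thus all $N+1$ medians are within $\epsilon$ except with probability $1/N$.

In that case the Lipschitz property gives $|\hat F-F|\le\epsilon+2M\kappa S\ell/N$ on $[z_0,z_N]$. By conditions 2 and 4, the reward lies outside this interval with probability at most $2e^{-\ell}$, which bounds the additional error there. Take expectations and use Lemma 5.1. ∎

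The remaining task, scoring the candidates who compete for the job, costs only the usual bandit rate (proof in Appendix B).

**Proposition 5.4.** Assume only conditions 1–3. Suppose that a calibration of size $N$ makes at most $n(N)$ probes and satisfies $\mathbb E|\hat F(Z)-F(Z)|\le\epsilon(N)$ for an independent $Z\sim F$. Then Algorithm 2 satisfies
$$\mathbb ER_F(T)\le C\sqrt{dT\log T}+C\sum_{e:\,N_e\le T}\big(n(N_e)+N_e\,\epsilon(N_e)\big).$$

**Theorem 5.5.** Under Assumption 1, Fair-Probe satisfies
$$\mathbb ER_F(T)\le C\big(\sqrt{dT}\,\log^{5/2}T+d^{1/6}T^{2/3}\log^{3/2}T\big).$$

*Proof.* For $n=\lceil d^{1/6}N^{2/3}\rceil$ we have $Nd^{1/4}/\sqrt n\le d^{1/6}N^{2/3}$. Insert Theorem 5.3 into Proposition 5.4 and sum the geometric series. ∎

## 6 A Matching Lower Bound

We use the detection boundary for linear regression [8], in a form that allows the agent to choose adaptively whom to hire (proof in Appendix C).

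**Lemma 6.1.** An agent adaptively chooses $x_1,\dots,x_T\in\mathbb R^k$, possibly using randomness independent of $\theta$, and observes $\langle\theta,x_t\rangle+\eta_t$ with standard Gaussian noise. Let $\mathbb P_\theta$ be the law of the transcript. Draw $\theta$ uniformly from $\{\pm\epsilon/\sqrt k\}^k$, let $\bar{\mathbb P}$ be the resulting mixture, and let $\bar\theta_t$ be the posterior mean after $t$ rounds. Then:

1. $\mathbb E\|\bar\theta_t\|^2\le(\epsilon^2/k)\,\mathbb E\sum_{s\le T}\langle\theta,x_s\rangle^2$ for every $t\le T$.
2. If always $\|\sum_tx_tx_t^\top\|\le\Lambda$, then $\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\epsilon^4\Lambda^2/(2k)$.

**Theorem 6.2.** There are universal $c,T_0>0$ such that, for $K\ge2$, $T\ge T_0$ and $2\le d\le T$, every policy has
$$\mathbb ER_F(T)\ge c\big(\sqrt{dT}+d^{1/6}T^{2/3}\log^{-1/3}T\big)$$
on some instance satisfying Assumption 1 with $(M,R,S,\kappa)=(2,1,2,10)$. This holds even if the law of the pool is known.

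*Proof.* In all our lower bounds the noise is standard Gaussian and $X_a=X_2$ for $a>2$. Appendix C proves the bound $c\sqrt{dT}$. That term dominates when $k:=d-1>\sqrt T$, so assume $k\le\sqrt T$. Set
$$n=\lceil k^{1/6}T^{2/3}\log^{-1/3}T\rceil,\qquad\Lambda=16n\log T.$$
Let $\epsilon$ be the largest number of the form $1/(4\pi q)$, with $q$ a positive integer, such that $\epsilon^2\le\sqrt k/(4\Lambda)$. Then $\epsilon\le T^{-1/4}$ and $T\epsilon\ge cn$.

*Group 1.* Let $\mu^*=(1,\theta)$, where either $\theta=0$ (the null) or $\theta\in\{\pm\epsilon/\sqrt k\}^k$.

- With probability $3/4$, $X_1=(Y_1,0)$ with $Y_1$ uniform on $[0,1]$.
- Otherwise the candidate is *hidden*, and $X_1=(Y_1,\Xi)$. Here $Y_1$ has density $2+2\cos(y/\epsilon)$ on $[0,1/2]$, and $\Xi\sim N(0,I_k)$ is independent of it.

Write $F^0$ for this group's reward CDF under the null, and $F^1$ for its common CDF under the alternatives. Passing from $F^0$ to $F^1$ adds $\epsilon\xi$, with $\xi\sim N(0,1)$, to each hidden reward.

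The CDF of a hidden $Y_1$ differs from $2y+2\epsilon\sin(y/\epsilon)$ by at most $4\operatorname{dist}(y,[0,1/2])$. Moreover $\mathbb E\sin(x-\xi)=e^{-1/2}\sin x$ and $\mathbb E(\epsilon|\xi|-1/8)_+\le2\epsilon^2$. Hence $\Delta=F^0-F^1$ satisfies
$$\Big|\Delta(y)-\frac\epsilon2(1-e^{-1/2})\sin(y/\epsilon)\Big|\le2\epsilon^2\quad\text{on }[1/8,3/8].$$
For large $T_0$, this gives $\int_{1/8}^{3/8}|\Delta|\ge c\epsilon$.

*Group 2.* Let $X_2=(Y_2,0)$, coupled to group 1 as follows.

- If candidate 1 is hidden, $Y_2$ is independent and uniform on $[3/4,1]$.
- If candidate 1 is not hidden and $Y_1\in[1/8,3/8]$, call the round *contested* and set $Y_2=(F^0(Y_1)+F^1(Y_1))/2$.
- Otherwise, draw $Y_2$ from the law that makes its overall distribution uniform on $[0,1]$.

The last law exists. The map in the second case has derivative at least $3/4$ and values at most $17/32$, so the first two cases contribute density at most one on disjoint sets. Candidate 2 therefore has rank $Y_2$.

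All reward densities are at most $7/4$, and condition 2 is immediate. If $\mathbb E\langle v,X_a\rangle^2\le1$, then $|\langle v,X_a\rangle|$ is stochastically dominated by $2+2|\xi|$, which gives condition 4.

*Few hidden hires reveal little.* Under the null, a hidden candidate has rank at most $5/8$, so hiring one costs at least $1/8$. If the expected null regret exceeds $n/64$, we are done. Otherwise, the null probability of more than $n$ hidden hires is at most $1/8$.

Let $x_t=\Xi_t$ when a hidden candidate is hired, and $x_t=0$ otherwise. We have $k\le n\log T$. By fact (A3) of Appendix A and a union bound, every set of at most $n$ vectors $\Xi_t$ satisfies $\|\sum\Xi_t\Xi_t^\top\|\le\Lambda$, except with probability $T^nT^{-2n}\le1/8$.

Modify the policy so that it switches permanently to group 2 just before $\|\sum x_tx_t^\top\|$ would exceed $\Lambda$. Under the null, the switch occurs with probability at most $1/4$. For the modified policy, Lemma 6.1 and Pinsker's inequality bound the total variation distance between the null and the mixture by $1/8$. The two policies agree when there is no switch. For the original policy, it follows that $\mathbb P_0(E)\le\bar{\mathbb P}(E)+3/8$ for every event $E$.

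*Contested rounds.* In a contested round, the null and the alternatives favour opposite groups, each by $|\Delta(Y_1)|/2$. The current pool is independent of the past, and its law does not depend on $\theta$. Given that pool, the error probabilities under $\mathbb P_0$ and $\bar{\mathbb P}$ thus sum to at least $5/8$. The two expected regrets sum to at least
$$T\cdot\frac58\cdot\frac34\int_{1/8}^{3/8}\frac{|\Delta(y)|}2\,dy\ge cT\epsilon\ge cn.\qquad∎$$

## 7 Categorical Contexts

High dimension often comes from encoding an attribute such as occupation, and rare categories violate condition 4. We now treat the basic model of this kind.

**Assumption 2.** Conditions 1–3 hold, $|\langle\mu^*,X_a\rangle|\le S$ almost surely, and each context has at most one nonzero coordinate besides the first.

The index of that coordinate is the context's *type*. A context with no such coordinate has type 1. The agent can again avoid learning all rewards, this time by studying many types roughly and a few accurately. Both results below are proved in Appendix D.

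**Lemma 7.1.** Under Assumption 2, let $L\ge0$ be an integer with $4^L\le N/d$ and $8^L\le N$. There is a calibration of size $N$ that makes at most $7\min(2^L,d)\,4^L$ probes and satisfies $\mathbb E|\hat F(Z)-F(Z)|\le C2^{-L}$.

**Theorem 7.2.** Under Assumption 2, Algorithm 2 with this calibration, for a suitable $L=L(N)$, satisfies
$$\mathbb ER_F(T)\le C\big(\sqrt{dT\log T}+\min\{d^{1/3}T^{2/3},T^{3/4}\}\big).$$
Conversely, for $(M,R,S)=(2,1,2)$, every policy has expected fair regret at least $c(\sqrt{dT}+\min\{d^{1/3}T^{2/3},T^{3/4}\})$ on some such instance.

Up to logarithms, the optimal regret therefore stays at $T^{3/4}$ while $d$ grows from $T^{1/4}$ to $T^{1/2}$. At $d=T^{1/4}$ it exceeds the bound of Theorem 5.5 by a power of $T$, so that theorem needs a tail condition.

## 8 Conclusions and Future Work

A fair employer may have to hire people it knows to be outranked, but it need not learn to predict their rewards. For light-tailed contexts, their reward distribution can be learned from about $\sqrt d$ times fewer hires. We determined the resulting minimax fair regret up to logarithms, for this class and for categorical contexts.

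Three questions remain open: whether a polynomial-time estimator attains the rate of Theorem 5.3, what the sharp dependence on $K$ is, and what the minimax rate is in high dimension under conditions 1–3 alone.

# Appendices

Appendix A states the published results we use. Appendices B, C and D contain the remaining proofs for Sections 5, 6 and 7.

## A Auxiliary Results

**(A1) Matrix Bernstein [21].** Let $Y_j$ be independent, centred, symmetric $d\times d$ matrices with $\|Y_j\|\le B$ and $\|\sum\mathbb EY_j^2\|\le v$. Then $\mathbb P(\|\sum Y_j\|\ge t)\le2d\exp(-t^2/(2v+2Bt/3))$.

**(A2) VC inequality [21].** For any law $P$ on $\mathbb R^d$, the empirical law of $N$ i.i.d. samples satisfies $\mathbb E\rho(P_N,P)\le C\sqrt{d/N}$.

**(A3) Gaussian matrices [22].** An $n\times k$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+u$ with probability at most $e^{-u^2/2}$.

**(A4) Inverse gap weighting [17].** For all $u,\hat u\in[0,1]^K$, the probabilities in Algorithm 2 satisfy
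$$\max_au_a-\sum_ap_au_a\le\frac{2K}\gamma+\frac\gamma4\sum_ap_a(\hat u_a-u_a)^2.$$

**(A5) Gaussian log-Sobolev inequality [23].** If $P$ has a smooth positive density $f$ relative to $N(0,1)$, then $\mathrm{KL}(P\,\|\,N(0,1))\le\frac12\mathbb E_P[((\log f)')^2]$.

## B Proofs of Results in Section 5

### Proof of Lemma 5.1

We use twice that $\mathbb Ee^{|U|/a}\le2$ implies $\mathbb P(|U|>a\ell)\le2e^{-\ell}$ and $\mathbb EU^4\le24a^4$.

Let $\Sigma=\mathbb EXX^\top$, let $\Pi$ project onto its range, and put $\tilde X=(\Sigma^+)^{1/2}X$. Applying condition 4 to each coordinate gives $\mathbb P(\|\tilde X\|>\kappa\ell\sqrt d)\le2de^{-\ell}$. Replace $\tilde X$ by zero on this event. By Cauchy–Schwarz, this changes its second moment matrix by at most $C/N$ in norm. It changes one of the first $N$ samples with probability at most $1/(2N)$.

Now apply (A1) to the truncated outer products, with $B=\kappa^2\ell^2d$ and $v=NB$. With probability at least $1-1/N$,
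$$(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma,\qquad\zeta=C\ell^{3/2}\sqrt{d/N}\le\tfrac12.$$
Fix a first batch for which this holds. Then $\Gamma=\mathbb EWW^\top$ satisfies $\|\Gamma\|\le2$ and $\|\Gamma-\Pi\|\le2\zeta$. In particular, the law $P_W$ of $W$ satisfies (1). With $Z=\langle\mu^*,X\rangle$ and $\|v\|=1$,
$$v^\top Av\le(\mathbb EZ^4)^{1/2}(\mathbb E\langle v,W\rangle^4)^{1/2}+2R^2\le\alpha.$$

The law of $W\mathbf 1\{\|W\|\le D\}$ belongs to $\mathcal Q$ and is within $2de^{-\ell}$ of $P_W$ in total variation. By the choice of $Q$ and the triangle inequality,
$$\rho(Q,P_W)\le2\rho(P_N,P_W)+2de^{-\ell}.$$

Finally, $Z=\langle\beta_0,W\rangle$ almost surely for $\beta_0=\hat\Sigma^{1/2}\mu^*$, and $\|\beta_0\|\le2S$. Since $\beta=\Gamma\beta_0$, we get $\|\beta-\beta_0\|\le4S\zeta$. Thus $|\langle\beta,W\rangle-Z|\le8\kappa S\zeta\ell$ except with probability $2e^{-\ell}$. As $F$ is Lipschitz,
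$$\delta\le\rho(Q,P_W)+8M\kappa S\zeta\ell+2e^{-\ell}.$$
Take expectations and apply (A2). ∎

### Proof of Proposition 5.4

We use the standard potential for recursive least squares. Let $x_t=X_{t,a_t}$ and $V_t=I+\sum_{s\le t}x_sx_s^\top$, and define
$$\varepsilon_t=\langle\mu_{t-1}-\mu^*,x_t\rangle,\qquad q_t=x_t^\top V_{t-1}^{-1}x_t,\qquad\Psi_t=(\mu_t-\mu^*)^\top V_t(\mu_t-\mu^*).$$
Since $V_t(\mu_t-\mu^*)=V_{t-1}(\mu_{t-1}-\mu^*)+\eta_tx_t$, the Sherman–Morrison formula gives
$$\Psi_t-\Psi_{t-1}=\frac{2\eta_t\varepsilon_t+\eta_t^2q_t-\varepsilon_t^2}{1+q_t}.$$
Taking expectations and summing,
$$\mathbb E\sum_t\frac{\varepsilon_t^2}{1+q_t}\le S^2+R^2\,\mathbb E\sum_t\frac{q_t}{1+q_t}.$$
The last expectation is at most $\mathbb E\log\det V_T\le d\log(1+KT)$, because $\mathbb E\operatorname{tr}V_T\le d+KTd$. Also $\min(1,M^2\varepsilon_t^2)\le(M^2\varepsilon_t^2+q_t)/(1+q_t)$. Therefore
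$$\mathbb E\sum_t\min(1,M^2\varepsilon_t^2)\le Cd\log T.\tag{3}$$

In a round that is not a probe, put $u_a=\hat F_a(Z_{t,a})$. The fair regret of the round is at most
$$\Big(\max_au_a-u_{a_t}\Big)+2\sum_a|\hat F_a(Z_{t,a})-F_a(Z_{t,a})|.$$
We have $(\hat u_{a_t}-u_{a_t})^2\le\min(1,M^2\varepsilon_t^2)$. By (A4) and (3), the first terms have expected sum at most $2KT/\gamma+C\gamma d\log T\le C\sqrt{dT\log T}$.

Epoch $e+1$ has $6KN_e$ rounds, and its pools are independent of the estimates from epoch $e$. Its second terms therefore contribute at most $CN_e\epsilon(N_e)$. Each probe costs at most one, and epoch 0 costs at most $3Kd\le3K\sqrt{dT}$. Every epoch that starts by time $T$ has $N_e\le T$. ∎

## C Proofs of Results in Section 6

### Proof of Lemma 6.1

Let $\mathcal H$ be the full transcript. Pinsker's inequality for the sign of $\theta_j$ gives $\mathbb E\bar\theta_{T,j}^2\le2(\epsilon^2/k)\,I(\theta_j;\mathcal H)$. The signs are independent, so
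$$\sum_jI(\theta_j;\mathcal H)\le I(\theta;\mathcal H)\le\mathbb E_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=\tfrac12\mathbb E\sum_t\langle\theta,x_t\rangle^2.$$
This proves part 1 for $t=T$, and Jensen's inequality extends it to $t<T$.

For part 2, condition on the past and on $x_t$, and put $U=\langle\theta,x_t\rangle$. Under $\bar{\mathbb P}$, the next observation $y$ has density $\mathbb Ee^{Uy-U^2/2}$ relative to $N(0,1)$. Its logarithmic derivative is $\mathbb E[U\mid y]=\langle\bar\theta_t,x_t\rangle$. The chain rule, (A5) and Jensen's inequality give
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\tfrac12\mathbb E\sum_t\langle\bar\theta_t,x_t\rangle^2\le\tfrac12\mathbb E\sum_t\langle\bar\theta_T,x_t\rangle^2\le\tfrac\Lambda2\,\mathbb E\|\bar\theta_T\|^2.$$
By part 1, $\mathbb E\|\bar\theta_T\|^2\le\epsilon^4\Lambda/k$. ∎

### The term $\sqrt{dT}$ in Theorem 6.2

Let $k=d-1$, $\epsilon=\frac14\sqrt{k/T}$ and $\mu^*=(1,\theta)$, with $\theta$ drawn as in Lemma 6.1. Take $X_1=(Y,\Xi)\sim N(0,I_d)$ and $X_2=(Y,-\Xi)$. Assumption 1 holds, and both reward laws are $N(0,s^2)$ with $s^2=1+\epsilon^2$.

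Put $U=\langle\theta,\Xi\rangle$, and let $\Delta$ be the rank of candidate 1 minus that of candidate 2. With $\phi$ the standard normal density and $B=2\phi(Y/s)/s$, Taylor's theorem gives $\mathbb E|\Delta-BU|\le\epsilon^3$. Moreover
$$b_0:=\sqrt{2/\pi}\,\mathbb EB=\frac2{\pi\sqrt{1+s^2}}\ge\frac13.$$

Let $\varsigma=1$ if group 1 is hired at round $t$, and $\varsigma=-1$ otherwise. The regret of the round is $(|\Delta|-\varsigma\Delta)/2$. We have $\mathbb E|BU|=b_0\epsilon$, while Lemma 6.1(1) gives
$$\mathbb E[\varsigma BU]\le\mathbb E\big[B\,|\langle\bar\theta_{t-1},\Xi\rangle|\big]=b_0\,\mathbb E\|\bar\theta_{t-1}\|\le b_0\epsilon/4.$$
Each round thus has expected regret at least $(\epsilon/4-2\epsilon^3)/2\ge\epsilon/16$. The total is at least $\sqrt{kT}/64$. ∎

## D Proofs of Results in Section 7

### Proof of Lemma 7.1

For $0\le l\le L$ let $m_l=\lceil2^{L+3(L-l)/2}\rceil\le N$, and let $x_1,x_2,\dots$ be the recorded contexts. For each $l$ and each type occurring among $x_1,\dots,x_{m_l}$, probe the first $4^l$ candidates of that type in the last $N$ rounds, or all of them if there are fewer. The number of probes is at most $\sum_lm_l4^l\le7\cdot8^L$, and also at most $d\,4^L$.

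Let $f_l(x)$ be the ridge prediction at $x$, with regularization $1$ and clipped to $[-S,S]$, based on the first $4^l$ candidates of the type of $x$ in those rounds. For the analysis, define $f_l$ for every type, using the rewards that would have been observed. The $f_l$ are then independent of the recorded contexts. Set
$$\hat G(z)=\sum_{l=0}^L\frac1{m_l}\sum_{j\le m_l}\Big(\mathbf 1\{f_l(x_j)\le z\}-\mathbf 1\{f_{l-1}(x_j)\le z\}\Big),$$
omitting the second indicator when $l=0$. This uses only rewards that were actually observed.

Consider ridge regression on $n$ i.i.d. contexts of one type, with regularized design matrix $V$. For a fresh $X$ of that type, put $q=X^\top V^{-1}X$. Given the contexts, the mean absolute error of the clipped prediction is at most
$$\min\{2S,(R+S)\sqrt q\}\le C\sqrt{q/(1+q)}.$$
Here $q/(1+q)=X^\top(V+XX^\top)^{-1}X$. This has mean at most $2/(n+1)$, since the $n+1$ contexts are exchangeable and span at most two dimensions.

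For a type of probability $p$, $n$ is the minimum of $4^l$ and a $\mathrm{Binomial}(N,p)$ variable, so $\mathbb E(n+1)^{-1}\le4^{-l}+1/(Np)$. Averaging over types with Jensen's inequality,
$$\mathbb E|f_l(X)-\langle\mu^*,X\rangle|\le C\sqrt{4^{-l}+d/N}\le C2^{-l}.\tag{4}$$

Given the $f_l$, the mean of $\hat G$ telescopes to the CDF of $f_L(X)$. By (4), its expected $L^1$ distance from $F$ is at most $C2^{-L}$. The square of a summand at level $l\ge1$ integrates over $z$ to $|f_l(x_j)-f_{l-1}(x_j)|$, which has mean at most $C2^{-l}$. At level 0, its integral over $[-S,S]$ is at most $2S$. Applying Cauchy–Schwarz to each level,
$$\mathbb E\int_{-S}^S|\hat G-F|\le C2^{-L}+C\sum_l\sqrt{2^{-l}/m_l}\le C2^{-L}.$$
Return an $M$-Lipschitz function $\hat F:[-S,S]\to[0,1]$ nearest to $\hat G$ in $L^1$, extended by constants. This at most doubles the error, since $F$ is such a function. The claim follows because $Z$ has density at most $M$. ∎

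### Proof of Theorem 7.2

*Upper bound.* Choose the largest $L\ge0$ with $4^L\le N/d$ and $\min(2^L,d)\,8^L\le N$. Lemma 7.1 gives $n(N)+N\epsilon(N)\le CN2^{-L}$. By maximality,
$$2^{-L}\le2\Big(\sqrt{d/N}+\min\{(d/N)^{1/3},N^{-1/4}\}\Big).$$
Now apply Proposition 5.4.

*Lower bound.* We use Assouad's argument. Consider instances indexed by $\sigma\in\{\pm1\}^k$ that share a pool law and have two properties:

- Flipping $\sigma_j$ changes only rewards of type $j+1$, each by $\pm2\epsilon$.
- There are disjoint sets of pools $E_1,\dots,E_k$, each of probability at least $1/(8k)$. On $E_j$, the ranks of groups 1 and 2 differ by at least $\epsilon/2$, and flipping $\sigma_j$ reverses their order.

Let $n_j$ count the hires of type $j+1$, and let $\bar n$ be $\mathbb E_\sigma\sum_jn_j$ averaged over $\sigma$. The divergence from $\sigma$ to its $j$th neighbour is $2\epsilon^2\mathbb E_\sigma n_j$. By Pinsker's and Jensen's inequalities, the average total variation distance between neighbours is at most $\epsilon\sqrt{\bar n/k}$. Summing over the sets $E_j$ and over rounds, the average regret is at least
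$$\frac{T\epsilon}{32}\Big(1-\epsilon\sqrt{\bar n/k}\Big).\tag{5}$$

*First family.* Take $k=d-1$, $\epsilon=\frac18\sqrt{k/T}$ and $\mu^*=(1,\epsilon\sigma/\sqrt k)$. Let $Y\in[0,1]$, $\xi\in\{\pm1\}$ and $j\in[k]$ be independent and uniform. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, set
$$X_1=Y\mathbf e_1+\xi\sqrt k\,\mathbf e_{j+1},\qquad X_2=Y\mathbf e_1.$$
When $Y\in[1/4,3/4]$, the rank difference is $\epsilon\xi\sigma_j$. Since $\bar n\le T$, (5) gives $c\sqrt{dT}$.

*Second family.* Take $k=\min(d-1,\lfloor T^{1/4}\rfloor)$, $\epsilon=\frac18(k/T)^{1/3}\le1/(8k)$ and $\mu^*=(1,\epsilon\sigma,0,\dots,0)$. Split $[0,1/2]$ into equal intervals $I_1,\dots,I_k$. Let $X_2=Y_2\mathbf e_1$, and draw the pool as follows.

- With probability $1/4$, $Y_1$ is uniform on $[0,1/2]$ and $X_1=Y_1\mathbf e_1+\mathbf e_{j+1}$, where $Y_1\in I_j$. Here $Y_2$ is uniform on $[3/4,1]$.
- With probability $1/4$, $Y_1=Y_2$ is uniform on $[0,1/2]$ and $X_1=Y_1\mathbf e_1$.
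- Otherwise, $X_1=Y_1\mathbf e_1$ with $Y_1$ uniform on $[1/2,1]$, and $Y_2$ has the law that makes it uniform on $[0,1]$ overall.

For $y$ in the middle half of $I_j$ we have $F_1(y)=y-\epsilon\sigma_j/2$, so the second case supplies the sets $E_j$. In the first case, candidate 1 has rank at most $5/8$, so the average regret is at least $\bar n/8$. Combining this with (5), it is at least
$$c\min\{k/\epsilon^2,T\epsilon\}\ge ck^{1/3}T^{2/3}\ge c\min\{d^{1/3}T^{2/3},T^{3/4}\}.$$

In both families the reward densities are at most $3/2$, the rewards and $\|\mu^*\|$ are bounded by $2$, and the second moment matrices are at most $I$. Hence Assumption 2 holds. ∎
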